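# The Information Content of Extremely Sparse Edge-Exchangeable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits are needed to store an edge-exchangeable network whose vertices have no names. We give the exact first-order answer for the graph frequency model with any regularly varying rate measure of index $\alpha\in(0,1]$, a class that contains all the extremely sparse models of Kilian (2026). The answer holds almost surely, and one code attains it without knowing the rate measure or the weights. In the family $\nu(w)\sim cw^{-2}(\log 1/w)^a$, the cost per vertex tends to infinity if $a>-2$ and to zero if $a<-2$. The Beta process with rapid variation lies exactly at this transition, and we compute its finite, positive rate. For the three-parameter Beta process, the cost per distinct edge converges to an explicit function of $\alpha$.

## 1. Introduction

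Large networks are usually sparse, but an edge count says little about how much information a network holds. Listing the edges of a graph with $N$ vertices takes order $\log N$ bits per edge, whereas web graphs can be stored in a few bits per edge. Chierichetti et al. (2009) showed that several standard generative models cannot reproduce this, and they designed one that does.

When vertex names carry no meaning, the object to store is the isomorphism class. Its entropy is known for Erdős–Rényi graphs (Choi & Szpankowski, 2012), for a class of small-world graphs (Kontoyiannis et al., 2020), and for preferential attachment. In the last case it is asymptotic to $(k-1)N\log N$ when each vertex brings $k\ge3$ edges (Łuczak et al., 2019). These three results rest on proving that the graph has no nontrivial automorphism. Symmetric models have been treated when they have a special combinatorial form, such as full duplication graphs (Turowski et al., 2020) and one-dimensional geometric graphs (Paton et al., 2022). Paton et al. identify the symmetries created by hubs and low-degree vertices as the obstacle for power-law models.

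*Edge-exchangeable* graphs (Crane & Dempsey, 2016; Cai et al., 2016) have such symmetries in abundance. Using the random measures of Kilian et al. (2025), Kilian (2026) constructed *extremely sparse* edge-exchangeable multigraphs, whose edge count is linear in the vertex count up to a slowly varying factor. His main example is the *RapidBeta* process. He argues from simulations that it has a richer structure than the linear examples of Janson (2018), one of which consists mostly of stars. Information content makes such a comparison quantitative: a forest of stars on $N$ vertices is an integer partition, so it takes only $O(\sqrt N)$ bits. How many bits does a RapidBeta graph take?

We show that it takes a constant number of bits per vertex, and we find the constant. This follows from a formula valid for every regularly varying rate measure of index $\alpha\in(0,1]$. To our knowledge, not even the order of the answer was known for these models. Severo et al. (2023) encode a *labelled* graph at its information content under a given edge-permutation-invariant model. Delgosha & Anantharam (2021) give universal codes for labelled graphs with a local or sparse graphon limit. Neither work determines the quantity studied here.

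Section 2 defines the model and the problem. Section 3 states the general theorem, and Section 4 evaluates it for Beta processes. Section 5 describes the code. The proofs are in the appendix.

## 2. Edge-exchangeable graph sequences

### 2.1 The graph frequency model

Let $\mathcal W=\{w_1>w_2>\cdots\}$ be a Poisson process on $(0,1]$ whose rate measure has a density $\nu$ with $\int_0^1w\,\nu(w)\,dw<\infty$. Then $S=\sum_iw_i$ is a.s. finite. We assume throughout that
$$\nu(w)\sim c\,w^{-1-\alpha}\ell(1/w)\qquad(w\downarrow0),\tag{1}$$
where $c>0$, $\alpha\in(0,1]$ and $\ell$ is slowly varying. The case $\alpha=1$ is called *rapid variation* and gives the extremely sparse regime.

Given $\mathcal W$, each pair $\{i,j\}$ with $i\neq j$ receives an edge with probability $w_iw_j$ at each step, independently. After $t$ steps the multiplicities $M_{ij}\sim\mathrm{Binomial}(t,w_iw_j)$ are independent. Deleting isolated vertices gives a multigraph $\mathcal G_t$ with $N_t$ vertices and $N_t^{(e)}$ edges. Merging parallel edges gives a simple graph $\overline{\mathcal G}_t$ with $\overline N_t^{(e)}$ edges.

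### 2.2 Shapes and codes

The *shape* of a graph is its isomorphism class, so vertex labels and timestamps are forgotten. We treat two cases together.

- In the *multigraph case*, $X_t$ is the shape of $\mathcal G_t$ and $Y_{ij}=M_{ij}$.
- In the *simple case*, $X_t$ is the shape of $\overline{\mathcal G}_t$ and $Y_{ij}=\mathbf 1\{M_{ij}>0\}$.

**Definition 2.1.** A *code* is a function $Q\ge0$ on shapes with $\sum_\sigma Q(\sigma)\le1$. It gives the shape $\sigma$ the length $-\log Q(\sigma)$.

Logarithms are natural, so lengths are in nats. By Kraft's inequality, this agrees with binary prefix coding up to a factor $\log 2$ and rounding.

Let $P_t$ be the law of $X_t$, and let $P_t^{\mathcal W}$ be its law given $\mathcal W$. The *information content* of the network is its negative log marginal likelihood,
$$I_t=-\log P_t(X_t).$$

## 3. Information content

Let $h_{ij}$ be the Shannon entropy of $Y_{ij}$ for the given weights, and set
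$$R_i=\sum_{j<i}h_{ij},\qquad H_t=\sum_{i\ge1}\,(R_i-\log t)_+ .$$
Thus $R_i$ is the information in the edges from vertex $i$ to heavier vertices.

**Theorem 3.1.** *There are codes $Q_t^*$, depending on neither $\nu$ nor $\mathcal W$, for which the following hold under (1) as $t\to\infty$.*

1. *Every sequence of codes $Q_t$, even one that depends on $\mathcal W$, satisfies*
$$\liminf_{t\to\infty}\frac{-\log Q_t(X_t)}{H_t}\ge1\qquad\text{a.s.}$$
2. *$-\log Q_t^*(X_t)\sim H_t$ a.s.*
3. *Almost surely, $I_t$, $-\log P_t^{\mathcal W}(X_t)$ and the entropy of $P_t^{\mathcal W}$ are all asymptotic to $H_t$.*

In words, a vertex whose edges carry less than $\log t$ nats is asymptotically free, and the other vertices are paid for in full. No further condition on $\ell$ is needed.

Forgetting labels is not a small correction here. For the RapidBeta process with $\alpha=1$ we have $w_i\sim c/(i\log^2i)$. The labelled entropy $\sum_iR_i$ is then infinite, because already $\sum_{i>1} h_{i1}=\infty$. The idea that forgetting names makes sources on infinite alphabets universally compressible is known for sequences from Orlitsky et al. (2004).

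The lower bound is a counting argument. Most of the work goes into showing that all the light vertices, with their incident edges, can be described at negligible cost.

## 4. Beta processes

We now take $\ell(x)=(\log x)^a$. In this family $H_t$ can be evaluated explicitly.

### 4.1 Rapid variation

For $-3<a<-1$, let
$$K(a)=\int_0^1\!\!\int_0^1(uv)^a(u+v-1)_+\,du\,dv\in(0,\infty).$$

**Theorem 4.1.** *Let $\nu(w)\sim cw^{-2}(\log1/w)^a$ with $a<-1$. In both the multigraph and the simple case, almost surely,*
$$I_t\sim\begin{cases}\dfrac{c^2K(a)}2\;t(\log t)^{2a+3},&-3<a<-1,\\[2mm]\dfrac{c^2}2\;t(\log t)^{-3}\log\log t,&a=-3,\\[2mm]\dfrac{c^2}{|(a+1)(a+2)(a+3)|}\;t(\log t)^a(\log\log t)^{a+3},&a<-3.\end{cases}$$
*Moreover $\overline N_t^{(e)}\sim N_t$ a.s., and*
$$\frac{I_t}{N_t}\longrightarrow\begin{cases}\infty,&a>-2,\\ c/(2S),&a=-2,\\ 0,&a<-2,\end{cases}\qquad\text{a.s.}$$

Every member of this family has asymptotically one distinct edge per vertex. Linear growth in a star-dominated graph was already exhibited by Janson (2018, Section 10). The theorem shows that graphs with this same edge density differ sharply in information content. Neither the transition at $a=-2$ nor the one at $a=-3$ appears in the sparsity rate $N_t^{(e)}=\Theta(N_t(\log N_t)^{-a-1})$ of Kilian (2026).

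### 4.2 Index below one

Let $h(\lambda)$ be the entropy of the $\mathrm{Poisson}(\lambda)$ law in the multigraph case, and of the $\mathrm{Bernoulli}(1-e^{-\lambda})$ law in the simple case. Set
$$\kappa(\alpha)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty h(\lambda)\lambda^{-1-\alpha}\,d\lambda .$$

**Theorem 4.2.** *Let $\nu(w)\sim cw^{-1-\alpha}(\log1/w)^a$ with $0<\alpha<1$. Almost surely, $I_t/\overline N_t^{(e)}$ converges to $\kappa(\alpha)$ if $a\ge-1$, and to $0$ if $a<-1$. In the simple case,*
$$\kappa(\alpha)=\alpha+\sum_{k\ge2}\frac{k^\alpha-1}{k(k-1)}.\tag{2}$$

The three-parameter Beta process has $a=0$. At $\alpha=0.7$, the value used in the simulations of Kilian (2026), formula (2) gives about $4.8$ bits per edge.

### 4.3 The RapidBeta process

For $\eta,\xi>0$ and $0\le\tau<\alpha\le1$, the RapidBeta density is
$$\nu(w)=\frac{\eta}{\alpha-\tau}\int_\tau^\alpha\frac{s}{\Gamma(1-s)}w^{-1-s}(1-w)^{\xi-1}\,ds .$$
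By Kilian (2026, Appendix D), it satisfies (1) with $\ell=\log^a$. If $\alpha=1$, then $a=-2$ and $c=\eta/(1-\tau)$. If $\alpha<1$, then $a=-1$. Both values of $a$ are the critical ones in the theorems above.

**Corollary 4.3.** *For every RapidBeta process, almost surely,*
$$\frac{I_t}{\overline N_t^{(e)}}\longrightarrow\begin{cases}\dfrac{\eta}{2(1-\tau)S},&\alpha=1,\\[2mm]\kappa(\alpha),&\alpha<1.\end{cases}$$
*If $\alpha=1$, this is also the limit of $I_t/N_t$.*

## 5. A universal code

### 5.1 Descriptions

The code stores the labelled graph on $m$ *heavy* vertices and then attaches unlabelled trees to it. A *description* is a list of fields. Each field has a specified law given the earlier ones, and its *cost* is minus the logarithm of its probability. Unless stated otherwise, an integer $k\ge0$ has probability $1/((k+1)(k+2))$, so it costs at most $2\log(k+2)$.

**Algorithm 1: format of a description at time $t$.**

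1. Write $m$ and integers $k_1,\dots,k_m\in[1,t^3]$. Put $\hat w_j=k_j/t^3$.
2. Write $Y_{ij}$ for $j<i\le m$, using the law it would have under the weights $\hat w$.
3. Write a number of isolated edges and, for each $j\le m$, a number of leaves attached to $j$.
4. Write an integer, followed by that many pairs (word, number of copies).
5. For each $j\in\{0,\dots,m\}$, write an integer, followed by that many words. If $j\ge1$, the root of each of these words gets one extra edge to $j$.

A *word* describes a rooted tree in depth-first order. For each vertex it gives three integers: the number of children, a number of additional pendant leaves, and a scale $y\ge1$. It then gives the number of edges from that vertex to each $j\le m$, using the geometric law on $\{0,1,\dots\}$ with mean $y\hat w_j$.

The decoder assembles these parts, deletes isolated vertices and, in the simple case, merges parallel edges. Let $\operatorname{len}_t(\sigma)$ be the least cost of a description of $\sigma$. Then $\sum_\sigma e^{-\operatorname{len}_t(\sigma)}\le1$.

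### 5.2 Corrections

Let $\Omega_t$ be the set of shapes with at most $t^2$ vertices and multiplicities at most $t$. Let $\operatorname{dist}(\sigma,\sigma')$ be the least number of pairs whose multiplicities differ when $\sigma$ and $\sigma'$ are drawn on a common vertex set, with isolated vertices allowed. This is a metric. Define
$$\operatorname{len}_t^*(\sigma)=1+\min_{\sigma'\in\Omega_t}\big\{\operatorname{len}_t(\sigma')+7\operatorname{dist}(\sigma,\sigma')\log t\big\}.$$
Allowing corrections lets us remove a few cycles before encoding. It also makes the length a Lipschitz function of the edges, which gives almost sure convergence.

Let $Q^0$ be the code that writes the number $e$ of edges and then their $2e$ endpoints as integers at most $2e$. Its length is $O((1+e)^2)$. The code of Theorem 3.1 is
$$Q_t^*(\sigma)=\tfrac12e^{-\operatorname{len}_t^*(\sigma)}\mathbf 1\{\sigma\in\Omega_t\}+\tfrac12Q^0(\sigma).$$

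### 5.3 Correctness and expected length

Let $g(\lambda)=\log(1+\lambda)+\lambda\log(1+1/\lambda)$ be the entropy of the geometric law with mean $\lambda$. Define
$$m_t=\max\Big\{i:\sum_{j\le i}g(tw_iw_j)\ge\log t\Big\},\qquad A_t=\sum_{i\le m_t}R_i .$$

**Proposition 5.1.** *For $t\ge3$, $Q_t^*$ is a code. Under (1), almost surely,*
$$\mathbb E[\operatorname{len}_t^*(X_t)\mid\mathcal W]\le A_t+O(m_t\log t).$$

Lemma B.2 shows that $m_t\log t=o(A_t)$ and $A_t\sim H_t$. To first order, all the information therefore lies in the subgraph on the $m_t$ heaviest vertices. For the RapidBeta process with $\alpha=1$, there are only $o(N_t/\log N_t)$ of them.

## 6. Conclusion

We determined the almost sure information content of graph frequency models with regularly varying rate measures, and we attained it with a universal code. The result singles out the RapidBeta exponent $a=-2$. Within the extremely sparse logarithmic family, it is the only exponent at which information is proportional to the number of vertices.

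The results are first-order asymptotics, and we give no rate of convergence. The code is defined by a minimisation, and we do not claim that it can be computed in polynomial time. An efficient encoder with the same length, and the second-order term of $I_t$, remain open.

## A. Asymptotic notation

We write $f\sim f'$ if $f/f'\to1$, and we use $O$, $o$ and $\Theta$ in their usual senses. Unless stated otherwise, we fix a realisation of $\mathcal W$ with $S<\infty$ that satisfies Lemma F.1, and $\mathbb P$ and $\mathbb E$ are conditional on it. Constants $C$ may depend on $\nu$ and on this realisation, and $t$ is large. We abbreviate
$$L=\log t,\quad m=m_t,\quad x_i=tw_i,\quad\lambda_{ij}=tw_iw_j,\quad\beta=3\alpha/4 .$$

The function $g$ is increasing and concave, with $g(0)=0$. It satisfies $g(\lambda)\le1+\log(1+\lambda)$ everywhere, and $g(\lambda)=\Theta(\lambda\log(e/\lambda))$ on $(0,1]$. Hence
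$$g(\lambda)\le C\lambda^\beta\quad(\lambda>0),\qquad g(\theta\lambda)\le C\theta^\beta g(\lambda)\quad(0<\theta,\lambda\le1).\tag{3}$$

Let $\mathcal B_t=\{N_t^{(e)}\le t^2/2\}$. On this event $X_t\in\Omega_t$. The edge count is a sum of independent Bernoulli variables with total mean $O(t)$, so its fourth moment is $O(t^4)$. Therefore
$$\mathbb P(\mathcal B_t^c)=O(t^{-4}),\qquad\mathbb E\big[(N_t^{(e)})^2;\mathcal B_t^c\big]=O(1).\tag{4}$$

## B. Main lemma

Write $h_{ij}=h_t(\lambda_{ij})$, and let $h$ be as in Section 4.2.

**Lemma B.1.** *We have $0\le g(\lambda)-h_t(\lambda)\le C\log(1+\lambda)$, and the same holds with $h$ in place of $h_t$. For fixed $\Lambda$, $(h_t-h)/g\to0$ uniformly on $(0,\Lambda]$, and $h_t\ge g/C_\Lambda$ there for large $t$.*

*Proof.* The geometric law maximises entropy on $\{0,1,\dots\}$ for a given mean, so $h_t\le g$. If $\lambda\le1$, the probability $p$ of at least one edge lies in $[\lambda-\lambda^2/2,\lambda]$. Thus
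$$h_t(\lambda)\ge p\log(1/p)\ge(\lambda-\lambda^2/2)\log(1/\lambda)\ge g(\lambda)-C\lambda .$$
If $\lambda\ge1$, then $g(\lambda)\le C\log(1+\lambda)$. The same argument applies to $h$.

In particular, $h_t/g$ and $h/g$ tend to $1$ as $\lambda\to0$, uniformly in $t$. On compact subsets of $(0,\Lambda]$, the binomial probabilities converge uniformly to the Poisson ones and are bounded by $\Lambda^k/k!$. So $h_t$ converges uniformly there to the positive continuous function $h$. ∎

Set
$$r(x)=\sum_{j\le m}g(xw_j),\qquad\rho=t\sum_{i>m}w_i^2 .$$

**Lemma B.2.** *For large $t$, the cutoff $m$ is well defined, and the following hold.*

*(a) $m=t^{\alpha+o(1)}$, $x_m\to\infty$, $L\le r(x_m)\le2L$, and $\log x_m\le(1/\alpha+o(1))\log L$.*

*(b) $\rho\to0$, and*
$$\sum_{i>m}r(x_i)^2+t\Big(\sum_{i>m}w_ir(x_i)\Big)^2=O(mL^2).$$

*(c) $mL=o(A_t)$ and $H_t\sim A_t$.*

*Proof.* Let $U_i=\sum_{j\le i}g(\lambda_{ij})$, so that $m=\max\{i:U_i\ge L\}$.

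**Part (a).** For $j\le i$ we have $1\le1/w_j\le t/x_i$, and so $1+1/\lambda_{ij}\le(1+1/x_i)^2\min(t,1/w_j)$. Since $g(\lambda)\le\lambda+\lambda\log(1+1/\lambda)$,
$$U_i\le Sx_i\big(1+2\log(1+1/x_i)\big)+x_i\sum_{j\ge1}w_j\min\{L,\log(1/w_j)\}.\tag{5}$$
For fixed $t$, this tends to $0$ as $i\to\infty$. So only finitely many $i$ have $U_i\ge L$.

Now fix $0<\epsilon<\alpha/2$ and take $i=\lfloor t^{\alpha-\epsilon}\rfloor$. Then $\lambda_{ij}\ge1$ for all $j\le t^{\epsilon/2}$, so $U_i\ge L$. Hence $m$ exists and $m\ge t^{\alpha-o(1)}$.

The last sum in (5) is $o(L)$ by dominated convergence. Thus $L\le S(x_m+2)+x_m\,o(L)$, which forces $x_m\to\infty$. In particular $w_m\ge1/t$, so $m=t^{\alpha+o(1)}$. It follows that $x_m=t^{o(1)}$ and $\lambda_{mm}=t^{-1+o(1)}$. By concavity of $r$,
$$L\le r(x_m)\le\frac{w_m}{w_{m+1}}\,r(x_{m+1})\le(1+o(1))U_{m+1}\le2L .$$

Let $n=\#\{j:\lambda_{mj}\ge1\}$. Then $n<m$, $n\to\infty$ and $x_mw_n\to1$. Also
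$$n\,g(1)\le r(x_m)\le2L.\tag{6}$$
Since $n=x_m^{\alpha+o(1)}$, the last claim of (a) follows.

**Part (b).** For fixed $0<u<v\le1$, Lemma F.1 and $\log(1/\lambda_{mm})\sim L$ give
$$\sum_{um<j\le vm}g(\lambda_{mj})\sim mL\lambda_{mm}\int_u^vs^{-1/\alpha}\,ds.\tag{7}$$
The left side is at most $2L$, and the integral diverges as $u\to0$. Hence $m\lambda_{mm}\to0$. By Lemma F.1, $\rho\le Cm\lambda_{mm}\to0$.

Let $0<\theta\le1$. Apply the first bound in (3) for $j\le n$ and the second for $j>n$. With Lemma F.1 and (6), this gives
$$r(\theta x_m)\le C\theta^\beta\sum_{j\le n}(x_mw_j)^\beta+C\theta^\beta r(x_m)\le C\theta^\beta(n+L)\le C\theta^\beta L .$$
So $r(x_i)\le CL(w_i/w_m)^\beta$ for $i>m$. Both $2\beta$ and $1+\beta$ exceed $\alpha$. By Lemma F.1, the two terms in (b) are therefore at most $CmL^2$ and $Ct(mw_mL)^2=CmL^2\cdot m\lambda_{mm}$.

**Part (c).** We show that a vertex of rank about $m/k$ has $R_i$ at least of order $kL$. Fix an integer $q\ge2$, put $\delta=1/(q(q+1))$, and let $T=\{j:n<j\le\delta m\}$. In this part, the constants $C$ do not depend on $q$, and $t$ is large in terms of $q$.

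We first claim that
$$\sum_{j\in T}g(\lambda_{mj})\ge L/C.\tag{8}$$
The terms of $U_m$ with $j\le n$ sum to at most $Cn$, as in part (b). The terms with $n<j\le2n$ lie in $T$ and sum to at least $n/C$. By (7), the terms with $\delta m<j\le m$ sum to at most twice those with $\delta^2m<j\le\delta m$, which also lie in $T$. Since $U_m\ge L$, this proves (8).

Let $1\le k\le q$ and $m/(k+1)<i\le m/k$. To each $j\in T$ associate the $k$ indices $j'\in(k(j-1),kj]$. These blocks are disjoint, and $j'\le q\delta m<i$. By Lemma F.1, uniformly in these indices,
$$\tfrac12\le\lambda_{ij'}/\lambda_{mj}\le2^{1+1/\alpha}.$$
As $\lambda_{mj}<1$, Lemma B.1 gives $h_{ij'}\ge g(\lambda_{mj})/C$. By (8), $R_i\ge kL/C$. Summing over $i$ and $k$,
$$\liminf_{t\to\infty}\frac{A_t}{mL}\ge\frac1C\sum_{k=1}^q\frac1{k+1}.$$
Letting $q\to\infty$ gives $mL=o(A_t)$. Finally, $R_i\le U_i<L$ for $i>m$, so $A_t-mL\le H_t\le A_t$. ∎

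## C. Proof of Proposition 5.1

**Kraft's inequality.** Fix $\sigma'\in\Omega_t$ and draw it on $2t^2$ vertices. Every $\sigma\in\Omega_t$ at distance $k$ arises by resetting $k$ multiplicities in this drawing. There are at most $(2t^4(t+1))^k\le t^{6k}$ ways to do so. Hence, for $t\ge3$,
$$\sum_{\sigma\in\Omega_t}e^{-\operatorname{len}_t^*(\sigma)}\le e^{-1}\sum_{\sigma'}e^{-\operatorname{len}_t(\sigma')}\sum_{k\ge0}t^{-k}\le1 .$$

**Removing cycles.** Comparison with the empty shape gives $\operatorname{len}_t^*(X_t)\le C+7LN_t^{(e)}$. By (4), the event $\mathcal B_t^c$ contributes $O(L)$ to the expectation. It remains to construct a description on $\mathcal B_t$. All costs are nonnegative, so we may drop the indicator of $\mathcal B_t$ when taking expectations.

Call $i$ *heavy* if $i\le m$, and *light* otherwise. Count two parallel edges as a cycle of length $2$. The expected number of cycles on light vertices is at most $\sum_{k\ge2}\rho^k=o(1)$. Delete edges between light vertices so that only a spanning forest of the light subgraph remains, and call the resulting multigraph $G'$. The number of deleted edges is at most the number of cycles. The correction term in $\operatorname{len}_t^*$ therefore has mean $o(L)$, and it suffices to describe $G'$.

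**The heavy graph.** Take $\hat w_j=t^{-3}\lfloor t^3w_j\rfloor$. Since $w_m\ge1/t$, we have $(1-t^{-2})w_j\le\hat w_j\le w_j$ for $j\le m$. Field 1 costs $O(mL)$.

If $\hat p\le p$, the Kullback–Leibler divergence of $\mathrm{Bernoulli}(p)$ from $\mathrm{Bernoulli}(\hat p)$ is at most $p\log(p/\hat p)$. By additivity over steps and data processing, the divergence for $Y_{ij}$ is at most $4w_iw_j/t$. So field 2 has mean cost $A_t+O(1)$.

**Pieces.** Let $d_i$ be the degree of $i$ in $G'$, counted with multiplicity. A light vertex is *inner* if $d_i\ge2$. An edge between a light and a heavy vertex is a *link*.

A component of the light forest with no inner vertex is either an isolated edge or a leaf attached to a heavy vertex. These go into field 3, at cost $O(mL)$. Every other component, together with its links, is called a *piece*. The inner vertices of a piece span a tree and carry all its links. Its other vertices are pendant leaves. We describe a piece by a word on its inner vertices, with scales $y_i=\lceil x_i\rceil$.

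For light $i$ and heavy $j$, define
$$b_{ij}=\log\Big(1+\frac1{y_iw_j}\Big),\qquad V_i=\sum_{j\le m}M_{ij}b_{ij},\qquad u_i(d)=\Big(r(y_i)+\frac d{y_i}\Big)\mathbf 1\{d\ge2\}.$$
A link $e$ from $i$ to $j$ has *price* $b_e=b_{ij}$. For a piece $P$, set
$$Z_i=u_i(d_i)+V_i,\qquad Z(P)=\sum_{i\in P}Z_i .$$

The three integers of an inner vertex $i$ cost at most
$$4\log(d_i+2)+2\log(y_i+2)\le6\log(y_i+2)+4d_i/y_i .$$
Here $\log(y_i+2)\le Cr(y_i)$, because $r(y)\ge\log(1+yw_1)\ge w_1\log(1+y)$. The links of $i$ cost
$$\sum_{j\le m}\Big[\log(1+y_i\hat w_j)+M_{ij}\log\Big(1+\frac1{y_i\hat w_j}\Big)\Big]\le r(y_i)+2V_i .$$
So there is a constant $C_0$ such that, for any choice of root, the word of $P$ costs at most $C_0Z(P)$. If one link $e$ is omitted and the tree is kept, the word costs at most $C_0(Z(P)-b_e)$.

**Small pieces.** Call $P$ *small* if $C_0Z(P)\le\alpha L/2$. By Kraft's inequality, at most $t^{\alpha/2}$ words have cost at most $\alpha L/2$. We list in field 4 those that occur, with their numbers of copies. This costs $O(t^{\alpha/2}L)=O(mL)$.

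**Large pieces.** For each remaining piece, choose a link of largest price $b(P)$. Root the piece at the light end of this link, omit the link, and list the word in field 5 under the heavy end. A piece without links is listed under $j=0$, with $b(P)=0$. The $m+1$ counts in field 5 cost $O(mL)$.

We have $Z(P)>\alpha L/(2C_0)$ and $\sum_{e\in P}b_e^2\le b(P)Z(P)$, where the sum is over the links of $P$. So the word costs at most
$$C_0\big(Z(P)-b(P)\big)\le\frac CL\,Z(P)\big(Z(P)-b(P)\big)\le\frac CL\Big(Z(P)^2-\sum_{e\in P}b_e^2\Big).$$
Omitting one link has thus removed all the squared prices. It remains to prove that
$$\mathbb E\sum_P\Big(Z(P)^2-\sum_{e\in P}b_e^2\Big)=O(mL^2),\tag{9}$$
where the sum is now over all pieces.

**One-vertex estimates.** Concavity gives $(x_i/y_i)\,r(y_i)\le r(x_i)$. Also $\min(1,x_i)\le2x_i/y_i$ and $r(y_i)\ge g(w_1)>0$. Let $D$ be any sum of independent Bernoulli variables with mean at most $Sx_i$. Then $\mathbb E[D(D-1)]\le(Sx_i)^2$, and $D^2\le2D(D-1)$ when $D\ge2$. It follows that
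$$\begin{aligned}\mathbb EV_i&\le(x_i/y_i)\,r(y_i)\le r(x_i),\\ \mathbb E\,u_i(1+D)&\le r(y_i)\min(1,Sx_i)+2Sx_i/y_i\le Cr(x_i),\\ \mathbb E\,u_i(D)^2&\le2r(y_i)^2\min(1,Sx_i)^2+4(Sx_i/y_i)^2\le Cr(x_i)^2 .\end{aligned}\tag{10}$$

**Diagonal terms.** Let $D_i\ge d_i$ be the degree of $i$ in $\mathcal G_t$. Expand the square in (9). Since $u_i$ is nondecreasing, the terms involving only vertex $i$ sum to at most
$$u_i(D_i)^2+2u_i(D_i)V_i+\Big(V_i^2-\sum_{j\le m}M_{ij}b_{ij}^2\Big).$$
Each of these three nonnegative terms has mean at most $Cr(x_i)^2$. For the first, this is (10). For the second, write $V_i$ as a sum over individual Bernoulli trials, and condition on the success of each trial in turn. Then $D_i$ has the form $1+D$, and (10) applies. The third is a sum over ordered pairs of distinct trials, so its mean is at most $(\mathbb EV_i)^2$.

**Off-diagonal terms.** We adapt the usual path count for subcritical random graphs (see, e.g., Janson & Riordan, 2012). Suppose $i\ne k$ lie in one piece, and let $\pi$ be the path joining them in the light forest. Every edge of $G'$ at $i$, apart from the first edge of $\pi$, leads to a vertex outside $\pi$. Hence
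$$Z_i\le u_i(1+D_i^\pi)+V_i,$$
where $D_i^\pi$ counts the edges of $\mathcal G_t$ from $i$ to vertices outside $\pi$. The same holds for $k$.

For fixed $\pi$, these two bounds and the event that $\pi$ is present in $\mathcal G_t$ depend on three disjoint sets of pairs. They are therefore independent. Summing over paths of light vertices from $i$ to $k$,
$$\sum_\pi\mathbb P(\pi\text{ is present})\le tw_iw_k\sum_{s\ge0}\rho^s\le2tw_iw_k .$$
By (10), the pair $(i,k)$ contributes at most $Ctw_iw_k\,r(x_i)r(x_k)$ to (9).

Lemma B.2(b) bounds the sums of both the diagonal and the off-diagonal contributions by $O(mL^2)$. This proves (9) and the proposition. ∎

## D. Proof of Theorem 3.1

**Lower bound.** Let $Y=(Y_{ij})_{j<i\le m}$, and let $\mu$ be its law. Given a code $Q_t$, define a subprobability $Q_t'$ on such arrays as follows. Choose $\sigma\in\Omega_t$ with mass $Q_t(\sigma)$, and draw it on $t^2+m$ vertices. Choose a uniform injection of $\{1,\dots,m\}$ into these vertices, and read off the induced array.

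If $X_t\in\Omega_t$, some injection reproduces $Y$, with inactive heavy vertices sent to isolated vertices. Thus
$$Q_t'(Y)\ge Q_t(X_t)(t^2+m)^{-m}.$$
By (4) and Lemma F.2, almost surely for all large $t$,
$$-\log Q_t(X_t)\ge-\log\mu(Y)-O(mL).\tag{11}$$

Write $-\log\mu(Y)=\sum_{j<i\le m}\zeta_{ij}$, where $\zeta_{ij}$ is minus the log-probability of the observed value of $Y_{ij}$. These variables are independent and nonnegative, with means $h_{ij}$. Since $Y_{ij}$ takes at most $t+1$ values, $\mathbb P(\zeta_{ij}>s)\le(t+1)e^{-s}$. Truncating each $\zeta_{ij}$ at $6L$ therefore lowers the total mean $A_t$ by at most $m^2(t+1)t^{-6}=o(1)$.

Apply Lemma F.3 to the truncated variables divided by $6L$. Since $A_t/L\ge m=t^{\alpha+o(1)}$, the deviation probabilities are summable in $t$. Hence $-\log\mu(Y)\ge(1-o(1))A_t$ a.s. Together with (11) and Lemma B.2(c), this proves part 1.

**Upper bound.** Changing one $M_{ij}$ changes $\operatorname{len}_t^*(X_t)$ by at most $7L$. Reveal the $M_{ij}$ one at a time. The Doob martingale of the integrable variable $\operatorname{len}_t^*(X_t)$ converges to it a.s., and its increments are bounded by $7L$. Comparing each value of $M_{ij}$ with the value $0$ shows that the corresponding increment has conditional variance at most $49L^2\,\mathbb P(M_{ij}>0)$.

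The total conditional variance is thus at most
$$49L^2\sum_{j<i}\min(1,\lambda_{ij})\le49L^2\,t^\gamma\Big(\sum_iw_i^\gamma\Big)^2 .$$
Here we take $\gamma=1$ if $\alpha=1$, and any $\gamma\in(\alpha,1)$ otherwise. So the total is at most $t^{\alpha+o(1)}$. By Lemma F.4,
$$\mathbb P\big(\operatorname{len}_t^*(X_t)>\mathbb E\operatorname{len}_t^*(X_t)+m\big)\le\exp(-t^{\alpha-o(1)}).$$
Proposition 5.1, (4) and the Borel–Cantelli lemma now give $-\log Q_t^*(X_t)\le A_t+O(mL)$ a.s. With part 1 and Lemma B.2(c), this proves part 2.

**Likelihood and entropy.** Part 1 applies to the codes $P_t$ and $P_t^{\mathcal W}$. Conversely, apply Lemma F.2 to $Q_t^*$, once under the unconditional law and once given $\mathcal W$. It shows that $I_t$ and $-\log P_t^{\mathcal W}(X_t)$ are eventually at most $-\log Q_t^*(X_t)+2L$. So both are asymptotic to $H_t$.

By Fatou's lemma, the entropy of $P_t^{\mathcal W}$ is then at least $(1-o(1))H_t$. By Gibbs' inequality, it is at most $\mathbb E[-\log Q_t^*(X_t)]$. This expectation is at most $A_t+O(mL)$: use Proposition 5.1 on $\mathcal B_t$, and use $Q^0$ with (4) on its complement. ∎

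## E. Proofs of Theorems 4.1 and 4.2

By Theorem 3.1 and Lemma B.2, $I_t\sim A_t=\sum_{j<i\le m}h_t(\lambda_{ij})$ a.s. In every case below, $\mathbb E\overline N_t^{(e)}$ grows at least like a positive power of $t$. So $\overline N_t^{(e)}\sim\mathbb E\overline N_t^{(e)}$ a.s. by Lemma F.3.

### E.1 From sums to integrals

For $s\ge0$, define $\omega(s)\in(0,1/e]$ by
$$\int_{\omega(s)}^{1/e}cw^{-1-\alpha}(\log1/w)^a\,dw=s .$$
By Lemma F.1, $w_i\sim\omega(s)$ uniformly for $s\in[i-1,i]$ as $i\to\infty$. In particular, $w_i\le C\omega(s)$ for all $i\ge1$ and all such $s$.

Put $z=\log(t\omega(m))=\log x_m+o(1)$. By Lemma B.2(a),
$$z\to\infty,\qquad z\le(1/\alpha+o(1))\log L.\tag{12}$$
For a function $\varphi$ on $(0,\infty)$, let $\widetilde\varphi(s)=e^{\alpha s}\varphi(e^{-s})$ and
$$\begin{aligned}\mathcal J(\varphi)&=\frac12\iint_{[0,m]^2}\varphi\big(t\omega(s)\omega(s')\big)\,ds\,ds'\\&=\frac{c^2t^\alpha}2\iint_{[1,L-z]^2}(xy)^a\,\widetilde\varphi(x+y-L)\,dx\,dy .\end{aligned}$$
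The second line comes from substituting $\omega(s)=e^{-x}$ and $\omega(s')=e^{-y}$.

**Lemma E.1.** *If $\varphi/g$ extends to a finite continuous function on $[0,\infty]$, then*
$$\sum_{j<i\le m}\varphi(\lambda_{ij})=\mathcal J(\varphi)+o(\mathcal J(g)).$$

*Proof.* The ratio $\varphi/g$ is bounded and uniformly continuous in $\log\lambda$, and $g$ is increasing and concave. So for each $\epsilon>0$, we have $|\varphi(\lambda')-\varphi(\lambda)|\le\epsilon g(\lambda)$ whenever $\lambda'/\lambda$ is close enough to $1$.

Compare the term $(i,j)$ with the integral over $[i-1,i]\times[j-1,j]$. For a fixed large $j_0$, the cells with $j_0<j<i$ give a total error of at most $\epsilon\mathcal J(g)$. The remaining $O(m)$ cells, including the diagonal ones, contribute $O(mL)$ to either side, because $|\varphi|\le Cg(t)=O(L)$ on $(0,t]$.

Taking $\varphi=g$ and using $mL=o(A_t)$ and $h_t\le g$, we get $mL=o(\mathcal J(g))$. The claim follows. ∎

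### E.2 Proof of Theorem 4.1

Here $\alpha=1$. Let $\psi(s)=\min(1,e^{s/2})$. Then $e^s\log(1+e^{-s})=O(\psi(s))$, and
$$\widetilde g(s)=e^s\log(1+e^{-s})+\log(1+e^s)=s_++O(\psi(s)).$$
Apply Lemma E.1 to $g$ and to $\log(1+\lambda)$, and use Lemma B.1. This gives
$$A_t=\frac{c^2t}2\big((1+o(1))J+O(J_0)\big),\tag{13}$$
where
$$J=\iint_{[1,L-z]^2}(xy)^a(x+y-L)_+\,dx\,dy,\qquad J_0=\iint_{[1,L-z]^2}(xy)^a\psi(x+y-L)\,dx\,dy .$$

**Main term.** Suppose $a>-3$. The inner integral in $K(a)$, including the factor $u^a$, is $O(u^{a+2})$ as $u\to0$. By symmetry, $K(a)<\infty$. Rescaling by $L$ and using $z=o(L)$ gives $J\sim K(a)L^{2a+3}$.

Suppose $a\le-3$, and fix a small $\delta>0$. The region $x,y>\delta L$ contributes $O_\delta(L^{2a+3})$. If $y\le\delta L$, the integrand vanishes unless $L-y<x\le L-z$, and there $x^a=(1+O(\delta))L^a$. Adding the symmetric region,
$$J=(1+O(\delta))\,L^a\int_z^{\delta L}y^a(y-z)^2\,dy+O_\delta(L^{2a+3}).$$
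Let $t\to\infty$ and then $\delta\to0$. For $a=-3$, (12) gives $J\sim L^{-3}\log L$. For $a<-3$,
$$J\sim L^az^{a+3}\int_1^\infty y^a(y-1)^2\,dy=\frac{2L^az^{a+3}}{|(a+1)(a+2)(a+3)|}.$$
In this last case $\sum_jg(w_j)<\infty$, because $w_j\sim c(\log j)^a/j$. By concavity, $L\le r(x_m)\le x_m\sum_jg(w_j)$. Together with (12), this gives $z\sim\log L$.

In all three cases, $J=\Theta\big(L^a\int_z^Ly^{a+2}\,dy\big)$.

**Error term.** We claim that, for any value $1\le z\le L/2$,
$$J_0\le CL^a\int_z^Ly^{a+1}\,dy.\tag{14}$$
The region $x,y\le L/3$ contributes $O(e^{-L/6})$, which is negligible. By symmetry we may otherwise assume $x\ge L/3$, so that $x^a\le CL^a$. The integral of $\psi(x+y-L)$ over $x\le L-z$ is at most $2e^{(y-z)/2}$ for $y\le z$, and at most $2+y-z\le3y$ for $y>z$. Finally,
$$\int_1^zy^ae^{(y-z)/2}\,dy\le Cz^a\le C\int_z^{2z}y^{a+1}\,dy .$$
This proves (14). Hence $J_0=O(J/z)=o(J)$, and (13) gives the three formulas for $I_t$.

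**Vertex and edge counts.** Kilian (2026, Theorem C.1) proves that if $\nu(w)\sim cw^{-2}\ell(1/w)$, then $N_t\sim cSt\int_t^\infty\ell(u)u^{-1}du$ a.s. In our case this reads
$$N_t\sim\frac{cS}{|a+1|}\,tL^{a+1}.\tag{15}$$
We show that $\mathbb E\overline N_t^{(e)}$ has the same asymptotics. Let $k=\lfloor\omega^{-1}(e/t)\rfloor$. Using $w_i\le C\omega(s)$ and (14) with $z=1$,
$$\sum_{j<i\le k}\min(1,\lambda_{ij})\le CtL^a\int_1^Ly^{a+1}\,dy=o(tL^{a+1}).$$
The pairs with $i>k$ contribute at most $tS\sum_{i>k}w_i$, which is asymptotic to the right side of (15).

For the lower bound, fix $j$. Uniformly over $i$ with $w_i\le1/(tL)$, the edge $\{i,j\}$ is present with probability $(1+o(1))\lambda_{ij}$. These probabilities sum to $(1+o(1))cw_jtL^{a+1}/|a+1|$. Sum over $j\le j_0$ and let $j_0\to\infty$. We obtain $\overline N_t^{(e)}\sim N_t$.

**The critical constant.** The limits of $I_t/N_t$ now follow from (15) and
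$$K(-2)=\int_0^1\frac{-\log(1-u)-u}{u^2}\,du=\sum_{k\ge2}\frac1{k(k-1)}=1.\qquad∎$$

### E.3 Proof of Theorem 4.2

Let $F(u)=\int_1^{u-1}y^a(u-y)^a\,dy$ for $u\ge2$, and $F(u)=0$ otherwise. As $u\to\infty$,
$$F(u)\sim\begin{cases}B(a+1,a+1)\,u^{2a+1},&a>-1,\\ 2u^{-1}\log u,&a=-1,\\ 2u^a/|a+1|,&a<-1,\end{cases}$$
where $B$ is the Beta function. In particular, $F(L+s)\le C(1+|s|)^CF(L)$ for all real $s$.

Let $F_L(s)$ be the integral defining $F(L+s)$, restricted to the set where $y$ and $L+s-y$ are both at most $L-z$. For fixed $s$,
$$F(L+s)-F_L(s)=2\int_1^{z+s}y^a(L+s-y)^a\,dy\sim2L^a\int_1^zy^a\,dy .$$
By (12), it follows that $F_L(s)/F(L)\to\mathbf 1\{a\ge-1\}$.

Put $E_t=c^2t^\alpha F(L)/2$. If $|\varphi|\le Cg$, then $|\widetilde\varphi(s)|\le Ce^{-\gamma|s|}$ for some $\gamma>0$, because $0<\alpha<1$. Dominated convergence gives
$$\mathcal J(\varphi)=\frac{c^2t^\alpha}2\int_{\mathbb R}\widetilde\varphi(s)F_L(s)\,ds=E_t\Big(\mathbf 1\{a\ge-1\}\int_0^\infty\varphi(\lambda)\lambda^{-1-\alpha}\,d\lambda+o(1)\Big).\tag{16}$$

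**The case $a<-1$.** Lemma E.1 and (16) with $\varphi=g$ give $A_t=o(E_t)$. There are $\Theta(t^\alpha L^a)=\Theta(E_t)$ vertices $i>1$ with $w_i\ge1/t$. Each is adjacent to vertex $1$ with probability at least $1-e^{-w_1}$. So $I_t/\overline N_t^{(e)}\to0$.

**The case $a\ge-1$.** By Lemma B.1, for each fixed $\Lambda$,
$$|h_t(\lambda)-h(\lambda)|\le o(1)\,g(\lambda)+g(\lambda)\min(1,\lambda/\Lambda),$$
uniformly in $\lambda\in(0,t]$. Apply Lemma E.1 and (16) to $h$ and to the two functions on the right, and let $\Lambda\to\infty$. This gives
$$A_t\sim E_t\int_0^\infty h(\lambda)\lambda^{-1-\alpha}\,d\lambda .$$

We now count distinct edges. Since $0\le e^{-\lambda}-(1-\lambda/t)^t\le\lambda^2e^{-\lambda}/t$, each pair is present with probability $(1+O(1/t))(1-e^{-\lambda_{ij}})$. By Lemma E.1 and (16), the expected number of distinct edges between heavy vertices is asymptotic to $E_t\,\Gamma(1-\alpha)/\alpha$. The other pairs contribute at most
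$$\sum_{i>m}\sum_{j<i}\min(1,\lambda_{ij})\le Ct^\alpha\int_{\mathbb R}e^{-\gamma|s|}\big(F(L+s)-F_L(s)\big)\,ds=o(E_t).$$
Hence $I_t/\overline N_t^{(e)}\to\kappa(\alpha)$.

**The series.** In the simple case,
$$h(\lambda)=\lambda e^{-\lambda}+\sum_{k\ge2}\frac{e^{-\lambda}-e^{-k\lambda}}{k(k-1)}.$$
Integrate these nonnegative terms against $\alpha\lambda^{-1-\alpha}d\lambda/\Gamma(1-\alpha)$. The first term gives $\alpha$, and $e^{-\lambda}-e^{-k\lambda}$ gives $k^\alpha-1$. This is (2). ∎

## F. Background results

**Lemma F.1 (regular variation of the weights).** *Assume (1), and let $\omega$ be an asymptotic inverse of $\bar\nu(w)=\int_w^1\nu$. Almost surely $w_i\sim\omega(i)$, and the following hold.*

- *$w_i=i^{-1/\alpha+o(1)}$.*
- *$w_i/w_j\sim(j/i)^{1/\alpha}$ as $i,j\to\infty$, uniformly for $i/j$ in compact subsets of $(0,\infty)$.*
- *$\sum_{j\le k}w_j^\gamma\le C_\gamma kw_k^\gamma$ if $0<\gamma<\alpha$, and $\sum_{j>k}w_j^\gamma\le C_\gamma kw_k^\gamma$ if $\gamma>\alpha$.*

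*Proof.* Karamata's theorem gives $\bar\nu(w)\sim(c/\alpha)w^{-\alpha}\ell(1/w)$. The values $\bar\nu(w_i)$ are the arrival times of a unit-rate Poisson process, so $\bar\nu(w_i)\sim i$ a.s. By asymptotic inversion, $w_i\sim\omega(i)$, and $\omega$ is regularly varying with index $-1/\alpha$ (Bingham et al., 1987, Theorem 1.5.12). The three properties follow from Proposition 1.3.6, Theorem 1.5.2, and Propositions 1.5.8 and 1.5.10 of that book. ∎

**Lemma F.2 (Barron, 1985).** *Let $\Xi_t$ be discrete random variables with laws $\mu_t$, and let $Q_t$ be subprobabilities. Almost surely, $-\log Q_t(\Xi_t)\ge-\log\mu_t(\Xi_t)-2\log t$ for all large $t$.*

*Proof.* The ratio $Q_t(\Xi_t)/\mu_t(\Xi_t)$ has mean at most $1$. Apply Markov's inequality at level $t^2$ and the Borel–Cantelli lemma. ∎

**Lemma F.3 (Chernoff bound).** *Let $Z$ be a finite or countable sum of independent $[0,1]$-valued variables, with finite mean $\mu$. For $0<\epsilon<1$,*
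$$\mathbb P(|Z-\mu|>\epsilon\mu)\le2e^{-\epsilon^2\mu/3}.$$

**Lemma F.4 (Freedman, 1975, Theorem 1.6).** *Let $(Z_k)$ be a martingale with $Z_0=0$. Suppose its increments are bounded in absolute value by $b$, and their conditional variances sum to at most $v$. For $s>0$,*
$$\mathbb P(Z_k\ge s\text{ for some }k)\le\exp\Big(-\frac{s^2}{2(v+bs)}\Big).$$
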